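# Lower bounds for Gaussian kernels SVMC based on Markov sampling: an accurate pilot can destroy an exponential learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov sampling trains a pilot classifier, uses its hinge loss to select a uniformly ergodic Markov chain of samples, and retrains on that chain. Xu et al. (2014) reported that this improves support vector machine classification (SVMC) with Gaussian kernels. They also stated learning rates close to $m^{-1}$ under a geometric noise condition. We construct a discrete planar distribution with a linear Bayes classifier and every geometric noise exponent. On it, a suitably tuned pilot has exponentially small excess error. The retrained classifier has excess error $m^{-1/2+o(1)}$ in probability, even when its kernel width and regularization parameter are chosen in hindsight. On a second such distribution, with a different pilot, independent and Markov sampling exchange roles, which disproves the stated fast rate. If the geometric condition is dropped, the slow rate in either example can be made arbitrarily slow, in expectation and along a subsequence. The results concern SVMC without offset, with candidates drawn from the underlying distribution and all accepted samples retained.

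**Keywords:** Gaussian RBF kernels; SVMC; Markov sampling; Learning rate; Lower bound

## 1. Introduction

Upper bounds for Gaussian kernels SVMC with independent and identically distributed (i.i.d.) samples are well developed. Steinwart and Scovel (2007) derived polynomial rates from a geometric noise condition, and Hamm and Steinwart (2021) treated data of low intrinsic dimension. Cabannes and Vigogna (2023) gave conditions under which SVMC converges exponentially. Another line of work replaces the i.i.d. sample by a uniformly ergodic Markov chain (u.e.M.c.) selected with the help of a pilot classifier. Zou, Peng, and Xu (2013) proposed this Markov sampling for linear models. Xu et al. (2014) adapted it to Gaussian kernels, and Xu et al. (2015) and Zou et al. (2018) developed it further.

The analysis of Xu et al. (2014) consists of upper bounds, while the advantage over independent sampling rests on experiments. This leaves two questions. First, how far can the rates be improved under the geometric noise condition? Second, if the pilot is already very accurate, can retraining at least preserve its accuracy? One might expect so, since an accurate pilot rejects wrong labels more often than right ones.

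In this paper we show that the exponent $1/2$ cannot be exceeded in general and that the answer to the second question is negative. One round of Markov sampling can turn an exponential rate into $m^{-1/2+o(1)}$, and it can also do the reverse. Without the geometric condition, neither the loss nor the gain has any limit. Each lower bound holds on one fixed discrete distribution, simultaneously for all kernel widths and regularization parameters of the final classifier. The parameters of the pilot are specified in each example.

Section 2 fixes the notation and the sampling algorithm. Section 3 states the learning rates, Section 4 describes the examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. SVMC algorithm

Let $X$ be the closed disc of radius 4 about the origin of $\mathbb R^2$, with points $x=(u,v)$. Rescaling to the unit disc only rescales the kernel parameter. Let $\psi$ be a distribution on $X\times\{-1,1\}$ with marginal $\psi_X$, and let $\eta(x)=\mathrm{Prob}(y=1\mid x)$. With $\operatorname{sgn}0=1$, the excess misclassification error of a function $f$ is

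$$\Delta(f)=\int_X|2\eta-1|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)\}\,d\psi_X .$$

Let $K_\sigma(x,x')=\exp(-\sigma^2|x-x'|^2)$, with reproducing kernel Hilbert space $\mathcal H_\sigma$ and norm $\|\cdot\|_\sigma$. For $z=(x,y)$ put $\ell(f,z)=(1-yf(x))_+$. Given $S=(z_1,\dots,z_T)$, SVMC returns

$$f_{S,\lambda,\sigma}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1T\sum_{t=1}^T\ell(f,z_t)+\lambda\|f\|_\sigma^2\Big\}.$$

Our lower bounds concern

$$\Delta^*(S)=\inf_{\lambda>0,\ \sigma>0}\Delta(f_{S,\lambda,\sigma}).$$

They therefore apply to cross-validation and to every other way of choosing $\lambda$ and $\sigma$.

We write $\nu$ for the empirical distribution of $S$ and put

$$n_\pm(x)=\nu\{(x,\pm1)\},\qquad n=n_++n_-,\qquad D=n_+-n_- .$$

### 2.2. Uniformly ergodic Markov chains and Markov sampling

**Definition 1.** A Markov chain with transition kernel $Q$ and stationary distribution $\pi$ is uniformly ergodic if there are $\gamma<\infty$ and $\rho<1$ with $\|Q^t(z,\cdot)-\pi\|_{TV}\le\gamma\rho^t$ for all $z$ and $t$.

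Fix any sequence $(q_l)$ with $q_1=1$ and $q_l\ge1$.

**Algorithm 1** (Markov sampling with pilot parameters $\lambda_0,\sigma_0$).

*Step 1:* Draw an i.i.d. sample $S_m$ of size $m$ from $\psi$ and compute the pilot $f_0=f_{S_m,\lambda_0,\sigma_0}$. Draw a fresh $z_1$ from $\psi$.

*Step 2:* Given $z_t$, draw fresh candidates $z_*$ from $\psi$ until one is accepted, and call it $z_{t+1}$. The $l$th candidate is accepted with probability $\min\{1,q_lP\}$, where $P=e^{-\ell(f_0,z_*)}/e^{-\ell(f_0,z_t)}$. If $P=1$ and $y_*=y_t$, first replace $P$ by $e^{f_0(x_*)-f_0(x_t)}$.

*Step 3:* Stop at the first time $T$ at which each label has occurred at least $m/2$ times. Return $S'_m=(z_1,\dots,z_T)$.

**Remark 1.** This is the algorithm of Xu et al. (2014) with pilot size $m$, as in their experiments, and with draws from $\psi$ in place of draws from a dataset. They multiply $P$ by $q=1.2$ after five consecutive rejections. The sequence $(q_l)$ covers this rule whether the factor is applied once or repeatedly, and our distributions do not depend on $(q_l)$.

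## 3. Estimating learning rates

**Definition 2** (Steinwart & Scovel, 2007). For a version of $\eta$, let $\tau_x$ be the distance from $x$ to $\{x':(2\eta(x)-1)(2\eta(x')-1)\le0\}$. A planar distribution $\psi$ has geometric noise exponent $\alpha>0$ if, for some version of $\eta$ and some $C_0$,

$$\int_X|2\eta-1|\,e^{-\tau_x^2/t}\,d\psi_X\le C_0t^{\alpha},\qquad t>0 .$$

The following is a consequence of Theorem 2.8 of Steinwart and Scovel (2007) with Tsybakov exponent zero.

**Lemma 1.** *If $\psi$ has geometric noise exponent $\alpha$, then for every $\epsilon>0$,*
$$\mathrm{Prob}\{\Delta^*(S_m)\le m^{-\alpha/(2\alpha+1)+\epsilon}\}\to1 .$$

Thus $m^{-1/2+o(1)}$ is the slowest rate that well-tuned SVMC can have on i.i.d. samples when $\psi$ has every exponent. Our first result shows that Markov sampling can slow an exponential rate down to this level.

**Theorem 1.** *There is a discrete distribution $\psi$ with equally likely labels, Bayes classifier $\operatorname{sgn}u$, and every geometric noise exponent, for which the following holds with constants $c,C>0$. Let $0<\sigma_m\le1/m$ and $\lambda_m=\sigma_m^2/2$, and run Algorithm 1 with pilot parameters $(\lambda_m,\sigma_m)$. Then*

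*(i) $\Delta(f_0)\le C\sigma_m$ with probability at least $1-Ce^{-cm}$;*

*(ii) for every $\epsilon>0$,*
$$\mathrm{Prob}\{m^{-1/2-\epsilon}\le\Delta^*(S'_m)\le m^{-1/2+\epsilon}\}\to1 .$$

With $\sigma_m=e^{-m}$, the expected excess error of the pilot is exponentially small. The opposite separation also occurs.

**Theorem 2.** *There is a discrete distribution $\psi$ with equally likely labels, Bayes classifier $\operatorname{sgn}u$, and every geometric noise exponent, for which the following holds with constants $c,C>0$. Run Algorithm 1 with pilot parameters $(1/2,1)$, and let $0<\sigma_m\le1/m$ and $\lambda_m=\sigma_m^2/2$. Then*

*(i) $\Delta(f_{S'_m,\lambda_m,\sigma_m})\le C\sigma_m$ with probability at least $1-Ce^{-cm}$;*

*(ii) for every $\epsilon>0$,*
$$\mathrm{Prob}\{m^{-1/2-\epsilon}\le\Delta^*(S_m)\le m^{-1/2+\epsilon}\}\to1 .$$

Without the geometric condition both gaps are unbounded, even when the label noise stays away from $1/2$.

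**Theorem 3.** *Let $\delta_m\to0$ be any positive sequence. For each of (i) and (ii) there are a discrete distribution with Bayes classifier $\operatorname{sgn}u$ and $|2\eta-1|\ge1/5$, a deterministic sequence $(\lambda_m,\sigma_m)$, and constants $c,C>0$ with the stated property.*

*(i) With pilot parameters $(\lambda_m,\sigma_m)$, we have $\mathrm E\,\Delta(f_0)\le Ce^{-cm}$ for all $m$, while $\mathrm E\,\Delta^*(S'_m)\ge\delta_m$ for infinitely many $m$.*

*(ii) With pilot parameters $(1/2,1)$, we have $\mathrm E\,\Delta(f_{S'_m,\lambda_m,\sigma_m})\le Ce^{-cm}$ for all $m$, while $\mathrm E\,\Delta^*(S_m)\ge\delta_m$ for infinitely many $m$.*

The three theorems are proved in Appendix B.

We now compare them with the rates of Xu et al. (2014). The exponent in their Theorem 1 approaches $1/2$ for large $\alpha$. Their Theorem 2 states exponents approaching 1 when, in addition, the strong mixing coefficient at lag $k$ is at most $\overline\alpha\exp(-ck^\beta)$ with $\beta$ large. An i.i.d. sequence is a u.e.M.c. and meets this condition for every $\beta$. Our Theorem 2(ii) therefore shows that their Theorem 2 is false as stated, and that no other choice of $\lambda$ and $\sigma$ repairs it. The limiting exponent $1/2$ of their Theorem 1 cannot be raised.

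**Remark 2.** One step that fails is the variance bound $\mathrm Eg^2\le b_1\mathrm Eg$ for $g=\ell(f,\cdot)-\ell(2\eta-1,\cdot)$ in the proof of their Proposition 1. If $\psi_X$ is a point mass at which $2\eta-1=\kappa>0$ and $f=-1$, then $\mathrm Eg^2/\mathrm Eg=(1+\kappa)/\kappa$. This is unbounded as $\kappa\to0$.

## 4. Examples

### 4.1. Construction

Let $\theta$ be a small absolute constant. Each distribution consists of the four *heavy points* of Table 1 and a *light part* $\theta^2\mu$. Type I is used for Theorems 1 and 3(i), and type II for Theorems 2 and 3(ii).

**Table 1.** The heavy points.

| Point | Mass with label $+1$ | Mass with label $-1$ |
|---|---|---|
| $a_+=(1,1)$ | $1/2-O(\theta)$ | $0$ |
| $a_-=(-1,1)$ | $0$ | $1/2-O(\theta)$ |
| $b=(s_*,0)$ | $\theta$ | $0$ |
| $a_0=(1,0)$ in type I | $3\theta$ | $2\theta$ |
| $a_0=(-1,0)$ in type II | $0$ | $0.9\,\theta$ |

The masses of $a_\pm$ are chosen to make the two labels equally likely. The probability measure $\mu$ is carried by countably many *light points*. These satisfy $0<|u|\le3/4$ and $0\le v\le3$, and their more likely label is $\operatorname{sgn}u$. We require that $0<s_*\le\theta$ and that $b$ is not a light point. The heavy and light points together are the *atoms*. The order of choices is $\theta$, then $\mu$, then $s_*$.

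For Theorems 1 and 2 put

$$w_j=e^{-j^2},\qquad t_j=\tfrac14e^{-j^{3/2}},\qquad s_j=\tfrac14e^{-j^{7/4}},\qquad \kappa_j=e^{-j^3}.$$

Level $j\ge1$ of $\mu$ consists of the four points of Table 2, each with $\mu$-mass $w_j/(4\sum_{i\ge1}w_i)$. The light part for Theorem 3 is given in its proof.

**Table 2.** The light points of level $j$.

| Point | Value of $\eta$ |
|---|---|
| $x_j^-=(-t_j,0)$ | $0$ |
| $x_j^+=(s_j,0)$ | $1$ |
| $x_j^\circ=(\frac12+\frac1{4j},0)$ | $2/3$ |
| $x_j'=(\kappa_j,2+\frac1j)$ | $(1+\kappa_j)/2$ |

**Definition 3.** A sample is *typical* if $n(a_\pm)\ge2/5$, $\theta/4\le n(b)\le2\theta$, the light points have total empirical mass at most $\theta/1000$, and, in type I, $D(a_0)\ge0$. Its *balance* is

$$B=n(b)-n_-(a_0).$$

A typical sample is *fast* if $B\le-\theta/25$ and *slow* if $B\ge\theta/25$.

**Proposition 1.** *Let $\theta$ be sufficiently small. In type I use pilot parameters $(\sigma_m^2/2,\sigma_m)$ with $0<\sigma_m\le1/m$. In type II use $(1/2,1)$. With probability at least $1-Ce^{-cm}$, we have $|f_0|\le1$ at all atoms, and:*

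- *in type I, $S_m$ is fast and $S_m'$ is slow;*
- *in type II, $S_m$ is slow and $S_m'$ is fast.*

### 4.2. Discussions and comparisons

The point $b$ pushes the decision function upward near the origin, and the negative labels at $a_0$ resist. In a fast sample they prevail. A very wide kernel then gives a function fixed by its values $\pm1$ at $a_+,a_-,a_0$, and sampling fluctuations barely move it from $u$.

In a slow sample $b$ prevails. To classify the points $x_j^-$ and $x_j'$ correctly, the function must now be steep at the origin. The main work is to show that any parameters that make it steep enough also fit the random labels at the points $x_j'$.

Markov sampling reverses the sign of the balance. In type I it does so by discarding wrong labels at $a_0$. The loss is not caused by slow mixing: the chain satisfies Definition 1 with $\gamma=1$ and $\rho=1-e^{-2}$. Moreover, its stationary distribution has no more label noise than $\psi$ at any point where the pilot has the correct sign (Lemma 7).

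Several ingredients have precedents. Keerthi and Lin (2003) showed that Gaussian SVMC tends to linear SVMC when $\sigma\to0$ with $\lambda$ proportional to $\sigma^2$. Long and Servedio (2010) steered convex loss minimizers with a few weighted points. Stacking ever larger finite sets to obtain arbitrarily slow rates goes back to Devroye (1982).

Minimax lower bounds, such as those of Tsybakov (2004) and García and Petersen (2025), concern the worst distribution in a class. They cannot separate two sampling schemes on the same distribution. Das et al. (2025) proved that retraining on predicted labels can help a linear classifier. Cannings, Fan, and Samworth (2020) showed that label noise can improve the excess error of nearest neighbor rules by a constant factor. We know of no published result in which selection by an accurate pilot worsens the rate of SVMC under every tuning.

The examples are designed rather than typical. They do not show that every pilot is harmful, since a pilot close to zero nearly reproduces independent sampling. They show that the accuracy of the pilot, uniform ergodicity and the geometric noise condition together do not guarantee that retraining preserves the rate.

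## 5. Conclusions

Independent sampling and Markov sampling are incomparable for Gaussian kernels SVMC without offset. On suitable discrete distributions with every geometric noise exponent, and with the pilots specified above, either scheme can converge exponentially while the best tuning of the other gives $m^{-1/2+o(1)}$. Without the geometric condition the gap is unbounded along a subsequence. We have not treated SVMC with offset, marginals with densities, or the variant that discards surplus samples of the larger class.

## Appendix A. Main tools

The constants in $O(\theta)$ are absolute. Once $\theta$ is fixed, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $m,\lambda,\sigma,\epsilon$, $(q_l)$ or $s_*$. We write $\Gamma_r$ for any quantity of the form $(r+2)^{C(r+2)}$.

Throughout, $f=f_{S,\lambda,\sigma}$, $K_x=K_\sigma(x,\cdot)$, and

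$$\underline\sigma=\min\{\sigma,1\},\qquad\overline\sigma=\max\{\sigma,1\},\qquad\Lambda_N=\lambda\,\overline\sigma^{\,2}\underline\sigma^{-2N},$$

$$L(f)=\max\Big\{\overline\sigma^{\,2},\ \max_{|u|\le1}|\partial_uf(u,0)|\Big\}.$$

For a polynomial $p$, $|p|$ is the sum of the absolute values of its coefficients.

**Lemma 2.** *(i) The function $f$ is characterized by*

$$2\lambda f=\sum_xc_xK_x,\qquad c_x=\alpha_x^+n_+(x)-\alpha_x^-n_-(x),\tag{1}$$

*where $\alpha_x^\pm\in[0,1]$ equals 1 if $\pm f(x)<1$ and equals 0 if $\pm f(x)>1$.*

*(ii) If $K_\sigma(x,x')<|D(x)|$ for every sampled $x'\ne x$ and $D(x)\neq0$, then $\operatorname{sgn}f(x)=\operatorname{sgn}D(x)$.*

*(iii) The function $f$ minimizes $J(g)=\sum_xe_x(g(x))+\lambda\|g\|_\sigma^2$, where*

$$e_x(t)=|D(x)|\,(1-t\operatorname{sgn}D(x))_++\min\{n_+(x),n_-(x)\}\,(|t|-1)_+ .$$

*The minimum $J_*=J(f)$ is at most 1.*

**Proof.** Part (i) is the subgradient condition for a convex problem. For (ii), suppose $D(x)<0$ and $f(x)\ge0$. Then $c_x\le D(x)$, and (1) with $\sum|c_{x'}|\le1$ gives $f(x)<0$, a contradiction. The other sign is symmetric. For (iii), $J$ differs from the SVMC objective by the constant $2\sum_x\min\{n_+(x),n_-(x)\}$, and $J(0)\le1$. ∎

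**Lemma 3.** *If $p$ has degree at most $N$ and $g(x)=e^{-\underline\sigma^2|x|^2}p(x)$, then*

$$\lambda\|g\|_\sigma^2\le\Lambda_N\,N!\,|p|^2 .\tag{2}$$

*Every $g\in\mathcal H_\sigma$ satisfies*

$$|\partial_u^Ng|\le\sigma^N\sqrt{(2N)!/N!}\;\|g\|_\sigma .\tag{3}$$

**Proof.** The functions $\sqrt{(2\sigma^2)^{i+j}/(i!\,j!)}\;u^iv^je^{-\sigma^2|x|^2}$ form an orthonormal basis of $\mathcal H_\sigma$. In the plane, the inclusion $\mathcal H_1\subset\mathcal H_\sigma$ has norm at most $\sigma$ for $\sigma\ge1$. Both facts are in Steinwart and Christmann (2008, Section 4.4), and together they give (2). Inequality (3) follows from the reproducing property, since $\partial_u^N\partial_{u'}^NK_\sigma=\sigma^{2N}(2N)!/N!$ on the diagonal. ∎

**Lemma 4.** *Let $N\ge1$, and suppose $n_\pm(x_i^\circ)\ge\omega>0$ for $i\le N$. Then*

$$L(f)\le\Gamma_N\,\overline\sigma^{\,2}\Big(1+J_*/\omega+\sqrt{J_*/\Lambda_N}\Big).$$

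**Proof.** We have $\|f\|_\sigma^2\le J_*/\lambda$. For $\sigma\ge1$, apply (3) to the first derivative.

For $\sigma<1$, put $\varphi(u)=f(u,0)$. By (3), $|\varphi^{(N)}|\le\Gamma_N\sqrt{J_*/\Lambda_N}$. By Lemma 2(iii), $|f(x_i^\circ)|\le1+J_*/\omega$ for $i\le N$. These $N$ nodes are at least $1/(4N^2)$ apart, so the Lagrange interpolant $I$ of $\varphi$ satisfies $|I'|\le\Gamma_N(1+J_*/\omega)$ on $[-1,1]$. By Rolle's theorem, each derivative of $\varphi-I$ of order less than $N$ vanishes somewhere in $[-1,1]$. Hence $|(\varphi-I)'|\le2^{N-1}\max|\varphi^{(N)}|$ there. ∎

**Lemma 5.** *Let $\theta$ be sufficiently small. If $S$ is fast, $\sigma\le c$ and $\lambda=\sigma^2/2$, then $\sup_X|f-u|\le C\sigma$, and $|f|\le1$ at all atoms.*

**Proof.** We construct a solution of (1). Let $A=\{a_+,a_-,a_0\}$. These three points are not collinear.

*Step 1:* Put $c_x=D(x)$ for $x\notin A$, and determine the three remaining coefficients by

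$$\sum_xc_x=0,\qquad\sum_xc_x\,x=(1/2,0).$$

These equations give $\sum_xc_x(1-v)=0$. The factor $1-v$ vanishes at $a_\pm$ and is at most 2 in absolute value at the light points. Hence $|c_{a_0}+n(b)|\le\theta/500$. Since $S$ is fast, it follows that

$$-n_-(a_0)+\theta/50\le c_{a_0}\le-\theta/5,\qquad c_{a_\pm}=\pm1/4+O(\theta).\tag{4}$$

Let $\beta=\sum_xc_x|x|^2$. Expanding the exponential gives, uniformly on $X$,

$$g:=\sigma^{-2}\sum_xc_xK_x+\beta K_{a_+}=u+O(\sigma^2).$$

*Step 2:* By (2) with $N=1$, any $\xi\in\mathbb R^A$ is the restriction to $A$ of a function of norm at most $C|\xi|/\sigma$. Pairing this function with $\sum_a\xi_aK_a$ shows that the Gram matrix of $A$ has least eigenvalue at least $c\sigma^2$.

So there is $g_1=\sum_{a\in A}\xi_aK_a$ with $g+g_1=u$ on $A$ and $|\xi|=O(1)$. It satisfies $\|g_1\|_\sigma^2=\sum_a\xi_ag_1(a)=O(\sigma^2)$. Thus $g+g_1=u+O(\sigma)$ on $X$.

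*Step 3:* At atoms outside $A$ we have $|u|\le3/4$. Hence $|g+g_1|<1$ there, and (1) requires exactly $c_x=D(x)$.

On $A$ we have $g+g_1=\pm1$. Condition (1) then allows any coefficient in $[0,n(a_+)]$ at $a_+$, in $[-n(a_-),0]$ at $a_-$, and in $[-n_-(a_0),0]$ at $a_0$. In type I the last assertion uses $D(a_0)\ge0$. The coefficients of $2\lambda(g+g_1)$ on $A$ differ from those in (4) by $O(\sigma^2)$, so they lie in these intervals. Therefore $f=g+g_1$. ∎

**Lemma 6.** *Let $S$ be slow, let $L\ge L(f)$, and suppose $f(-h,0)<0$ for some $0<h\le1/(4L)$. Put*

$$V=e^{-\sigma}+\nu\{y=-1,\ |x|\le2\sigma^{-1/2}\}.$$

*(i) If $x=(s,0)$ with $0<s\le1/(4L)$ and $n_-(x)=0$, then $n(x)\le2\min\{J_*,V\}$.*

*(ii) If $s_*\le1/(20L)$ and $h\le\theta/(3000L)$, then $f<0$ on the disc of radius $\theta/(3000L)$ about $(0,2)$.*

**Proof.** (i) We have $f(x)<(s+h)L\le1/2$. Hence $J_*\ge n(x)/2$ and $c_x=n(x)$. Also $\sigma(s+h)\le1/2$ and $h\le\sigma^{-1/2}$. Evaluating (1) at $(-h,0)$ and using $c_{x'}\ge-n_-(x')$ gives

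$$0>2\lambda f(-h,0)\ge e^{-1/4}n(x)-V .$$

(ii) As in (i), $c_b=n(b)$. Put $G=K_{(0,0)}-K_{(0,2)}$ and $G_0=1-e^{-4\sigma^2}$. Then

$$G(a_\pm)=0,\qquad0\le G(a_0)\le G_0,\qquad G(b)=e^{-\sigma^2s_*^2}G_0\ge(1-\tfrac1{400})G_0 .$$

At the light points, $|G|\le1-e^{-4\sigma^2|v-1|}\le2G_0$. Consequently

$$2\lambda\big(f(0,0)-f(0,2)\big)=\sum_xc_xG(x)\ge G_0\Big(B-\frac{\theta}{200}-\frac{\theta}{500}\Big)\ge0.03\,\theta G_0 .$$

Since $G_0\ge\underline\sigma^2/2$, formula (1) also gives $2\lambda|\nabla f|\le16\sigma^2\le32G_0L$ on $X$. For $x$ in the stated disc we obtain

$$2\lambda f(x)\le2\lambda f(-h,0)+\tfrac{64}{3000}\theta G_0-0.03\,\theta G_0<0 .\qquad∎$$

For the next lemma we condition on the pilot and let the chain continue beyond $T$. An i.i.d. sample is included as the case $f_0=0$, $T=T_0=m$.

**Lemma 7.** *Suppose the labels are equally likely and $|f_0|\le1$ at all atoms.*

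*(i) The accepted samples form a u.e.M.c. with kernel $Q(z,z')=\phi(z,z')\psi(z')$, where $e^{-2}\le\phi\le e^2$. Its stationary distribution is $\pi=\Phi\psi$, where $\Phi(x,y)\in[e^{-2},e^2]$ is nondecreasing in $yf_0(x)$.*

*(ii) The number $\#_t(A)$ of visits to a set $A$ among the first $t$ states lies stochastically between binomial variables with $t$ trials and success probabilities $e^{-2}\psi(A)$ and $\min\{1,e^2\psi(A)\}$.*

*(iii) For every set $A$ and $0<\delta\le1$,*
$$\mathrm{Prob}\{|\nu(A)-\pi(A)|\ge\delta\}\le C\delta^{-2}e^{-c\delta^2m}.$$

*(iv) There is $T_0\in[m,e^2m]$, determined by the pilot, such that $|T-T_0|\le m^{0.6}$ and $T\le8m$ with probability tending to one, uniformly in the pilot.*

**Proof.** At the atoms, $\ell(f_0,z)=1-yf_0(x)$. Hence the replacement of $P$ in Step 2 of Algorithm 1 has no effect. Put

$$A_l(z,z')=\min\{1,q_le^{y'f_0(x')-yf_0(x)}\}\in[e^{-2},1],\qquad\overline A_l(z)=\sum_{z'}A_l(z,z')\psi(z').$$

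Then

$$\phi(z,z')=\sum_{l\ge1}A_l(z,z')\prod_{i<l}\big(1-\overline A_i(z)\big),\qquad\Phi(z')=\sum_z\pi(z)\phi(z,z').\tag{5}$$

This gives the bounds and the monotonicity in (i), and hence (ii). Uniform ergodicity follows from $Q(z,\cdot)\ge e^{-2}\psi$.

Under this minorization, the Hoeffding inequality of Glynn and Ormoneit (2002) gives, for any initial distribution,

$$\mathrm{Prob}\{|\#_t(A)-t\pi(A)|\ge s\}\le Ce^{-cs^2/t}.$$

Since $T\ge m$, summing over $t\ge m$ with $s=\delta t$ proves (iii). For (iv), take $T_0=m/(2\min_y\pi(X\times\{y\}))$ and apply the inequality to the two label counts at the times $\lfloor T_0\pm m^{0.6}\rfloor$. ∎

## Appendix B. Proofs of main results

**Proof of Proposition 1.** Under $\psi$, the balance is $-\theta$ in type I and $0.1\,\theta$ in type II. The conditions of typicality hold with room to spare, so Hoeffding's inequality proves the assertions about $S_m$.

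In type I, Lemma 5 gives $|f_0|\le1$ at the atoms and $f_0=u+O(\theta)$ for large $m$. In type II, the function $\sum_xD(x)K_x$ is bounded by 1 and satisfies (1), so it equals $f_0$. With probability at least $1-Ce^{-cm}$ it is $\frac12(K_{a_+}-K_{a_-})+O(\theta)$.

In both types, $yf_0=g_0+O(\theta)$ at $a_+$ and $a_-$, where $g_0=1$ in type I and $g_0=(1-e^{-4})/2$ in type II. These two states carry mass $1-O(\theta)$ under both $\psi$ and $\pi$. In particular $\overline A_1=1-O(\theta)$ at each of them. By (5),

$$\Phi(x,y)=\min\{1,e^{yf_0(x)-g_0}\}+O(\theta).$$

Now $f_0(b)=O(\theta)$. Up to $O(\theta)$, the value $-f_0(a_0)$ is $-1$ in type I and $(e^{-1}-e^{-5})/2$ in type II. So the balance of $\pi$, divided by $\theta$, is within $O(\theta)$ of

$$e^{-1}-2e^{-2}>0.097\quad\text{(type I)},\qquad e^{-g_0}\big(1-0.9\,e^{(e^{-1}-e^{-5})/2}\big)<-0.047\quad\text{(type II)}.$$

The same formula shows that $\pi$ meets the conditions of typicality with room to spare when $\theta$ is small. Lemma 7(iii) finishes the proof. ∎

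**Proof of Theorems 1 and 2.** Use the light part of Table 2. We divide the proof into six steps.

*Step 1: The noise condition and part (i).* Away from the atoms, let $\eta=0$ on $\{u<0,\ v<3/2\}$ and $\eta=1$ elsewhere. Then $\tau_x\ge1/2$ at the points $x_j'$, and $\tau_x\ge\min\{|u|,1/2\}$ at the other atoms. Hence $\int\tau_x^{-2\alpha}d\psi_X<\infty$ for every $\alpha$. Since $e^{-\tau^2/t}\le C_\alpha t^\alpha\tau^{-2\alpha}$, every geometric noise exponent holds.

By Proposition 1 and Lemma 5, the classifier in part (i) errs only where $|u|\le C\sigma_m$, with probability at least $1-Ce^{-cm}$. Its excess error is then at most $C\sigma_m\int|2\eta-1|\,|u|^{-1}d\psi_X$, and the integral is finite. This proves part (i) of both theorems.

From now on, $S=S_m'$ in type I and $S=S_m$ in type II. In type I we condition on a fast pilot sample, so that $|f_0-u|\le C/m$ on $X$ and $|f_0|\le1$ at the atoms. In type II we apply Lemma 7 with $f_0=0$. Fix $0<\epsilon<1/20$.

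*Step 2: Properties of the sample.* Let $j_m=\lfloor\sqrt{0.9\ln m}\rfloor$. By Proposition 1, Lemma 7 and the Chernoff bound, with probability tending to one $S$ is slow and

$$n(x_j^+)\ge cw_j,\qquad n_\pm(x_j^\circ)\ge cw_j,\qquad\nu(\text{levels}\ge j)\le Cw_j\qquad(j\le j_m).\tag{6}$$

We claim that, also with probability tending to one, some index $j_*$ satisfies

$$\kappa_{j_*}\ge m^{-1/2-2\epsilon},\qquad D(x'_{j_*})\le-m^{-1/2-\epsilon/2}.\tag{7}$$

Put $\delta=m^{-1/2-\epsilon}$ and $W=\{j:m^{-1/2-2\epsilon}\le\kappa_j\le\delta\}$. Then $|W|\to\infty$. For $j\in W$ we have $j\le(\ln m)^{1/3}$, $w_j=m^{-o(1)}$ and $|f_0(x_j')|\le2\delta$.

Define a modified chain by setting $f_0=0$ and $\eta=1/2$ at the points $x'_j$, $j\in W$. Each $A_l$ and $\overline A_l$ changes by $O(\delta)$, so the $l$th product in (5) changes by $O(l\delta(1-e^{-2})^{l})$. The initial distribution and all transition probabilities therefore change by factors $1+O(\delta)$. The Kullback–Leibler divergence between the two laws of the first $8m$ states is thus $O(m\delta^2)=o(1)$. By Pinsker's inequality, their total variation distance tends to zero.

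In the modified chain, flipping a label at one of these points does not change the probability of a path. Given the sequence of inputs, these labels are therefore independent fair signs. Let $T_1=\lfloor T_0-m^{0.6}\rfloor$. With probability tending to one, each $x_j'$ with $j\in W$ is visited $m^{1-o(1)}$ times by time $T_1$.

By the central limit theorem, the sum of the labels at such a point is below minus the square root of its number of visits with conditional probability at least $1/10$. These events are conditionally independent, so one of them occurs with probability tending to one. By Kolmogorov's maximal inequality, none of the sums moves by more than $m^{0.4}$ during the next $2m^{0.6}+1$ steps, except with probability $O(|W|m^{-0.2})$. Transferring these events to the original chain and using Lemma 7(iv) proves (7).

Steps 3–5 are deterministic. Assume that $S$ is slow and satisfies (6) and (7), and let $\lambda,\sigma>0$ be arbitrary. Put

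$$R=\big\lceil\sqrt{(1/2+\epsilon)\ln m}\,\big\rceil,\qquad R'=\lceil(1+\epsilon)R\rceil .$$

For large $m$ we have $R+3\le j_m$, and misclassifying either $x'_{j_*}$ or $x^-_{R'}$ costs at least $m^{-1/2-3\epsilon}$.

*Step 3: A comparison function.* We show that

$$J_*\le\Gamma_r\big(\Lambda_{r+2}/t_r^2+w_r/t_r\big),\qquad1\le r\le R.\tag{8}$$

Take the nodes

$$F=\{a_0,x_1^\circ,\dots,x_r^\circ\},\qquad F'=\{a_+,a_-,x_1',\dots,x_r'\}.$$

The set $F$ lies on the axis $v=0$, and $F'$ lies in $\{v\ge1\}$. Distinct nodes are at least $1/(4r^2)$ apart. Give each node $x=(u_x,v_x)$ the target value $\xi_x=e^{\underline\sigma^2|x|^2}\operatorname{sgn}D(x)$.

Let $I(u)$ be the Lagrange interpolant of the targets on $F$, and define

$$p_1(u)=I(u)+2^{r+1}(|I|+2)\Big(1+\frac{2u}{t_r}\Big)\prod_{x\in F}\Big(1-\frac u{u_x}\Big).$$

Each factor of the product is at least $1/2$ on $[-1/4,1/4]$. Hence $p_1\ge2$ on $[0,1/4]$ and $p_1\le-2$ on $[-1/4,-t_r]$. Next put

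$$p=p_1+\sum_{x\in F'}\big(\xi_x-p_1(u_x)\big)\frac v{v_x}\prod_{\tilde x\in F'\setminus\{x\}}\frac{\langle\,\cdot-\tilde x,\ x-\tilde x\rangle}{|x-\tilde x|^2}.$$

This polynomial agrees with $p_1$ on the axis and takes all the target values. It has degree at most $r+2$, and $|p|\le\Gamma_r/t_r$.

For $g=e^{-\underline\sigma^2|x|^2}p$, we have $e_x(g(x))=0$ at the heavy points and at all levels up to $r$. Elsewhere $e_x(g(x))\le n(x)\Gamma_r/t_r$. Now (2) and (6) give (8). The construction does not involve $s_*$.

*Step 4: Either the noise is fitted or the slope is bounded.* Let $r$ be the largest integer in $[1,R]$ with $\Lambda_{r+2}\le w_rt_r$, and let $r=0$ if there is none. By (8) and $J_*\le1$,

$$J_*\le\Gamma_rw_r/t_r .\tag{9}$$

If $r=R$, then $J_*\le m^{-1/2-\epsilon+o(1)}<|D(x'_{j_*})|$. Lemma 2(iii) then forces $f(x'_{j_*})<0$.

If $\sigma\ge\ln^2m$, Lemma 2(ii) gives the same conclusion, because $x'_{j_*}$ is at distance at least $1/\ln m$ from every other atom. In both cases $\Delta(f)\ge m^{-1/2-3\epsilon}$.

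It remains to treat $r<R$ and $\sigma<\ln^2m$. Here $\Lambda_{r+3}>w_{r+1}t_{r+1}$. Apply Lemma 4 with $N=r+3$ and $\omega=cw_{r+3}$. The ratios $w_r/w_{r+3}$ and $t_r/t_{r+1}$ are at most $\Gamma_r$, so (9) yields

$$L(f)\le L:=\Gamma_r\,\overline\sigma^{\,2}/t_r .\tag{10}$$

Put $h=t_{R'}$. Uniformly in the remaining parameters,

$$\ln(hL)\le-\big((1+\epsilon)^{3/2}-1\big)R^{3/2}+O(R\ln R)\to-\infty .$$

If $f(-h,0)\ge0$, then $x^-_{R'}$ is misclassified and again $\Delta(f)\ge m^{-1/2-3\epsilon}$. So suppose that $f(-h,0)<0$.

*Step 5: The slope is bounded by a constant.* Let $i\ge1$ be the least integer with $i^{7/4}\ge\ln L$, so that $s_i\le1/(4L)$. Since $\ln L\le2R^{3/2}$ for large $m$, we have $i\le R$. Lemma 6(i) and (6) give

$$cw_i\le\min\{J_*,V\}.$$

By (9), the bound $cw_i\le J_*$ implies $r^2\le i^2+r^{3/2}+C(r+2)\ln(r+2)$. Hence $r\le Ci$.

If $\sigma\ge100$, the only negative labels in $\{|x|\le2\sigma^{-1/2}\}$ are at the points $x_j^-$ with $j^{3/2}\ge\ln(\sqrt\sigma/8)$. The least such $j$ is at most $R$. By (6),

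$$cw_i\le V\le e^{-\sigma}+C\exp\big\{-\big(\ln(\sqrt\sigma/8)\big)^{4/3}\big\}.$$

Thus $\ln\overline\sigma\le Ci^{3/2}$, which also holds when $\sigma<100$.

Substituting both bounds into (10) gives

$$(i-1)^{7/4}\le\ln L\le Ci^{3/2}.$$

Therefore $i\le C$ and $L\le L_0$, where $L_0$ depends only on $\theta$.

We now fix $s_*\le\min\{\theta,1/(20L_0)\}$, different from every $s_j$. For large $m$, Lemma 6(ii) applies with $L_0$. It shows that $f<0$ on a fixed disc about $(0,2)$. This disc contains a fixed point $x_j'$, so $\Delta(f)$ is at least a positive constant.

All parameters have now been covered, and $\Delta^*(S)\ge m^{-1/2-3\epsilon}$ with probability tending to one.

*Step 6: The matching upper bound.* Take $\sigma=m$ and $\lambda=1$. Consider an atom $x$ that is heavy or of level at most $j_m$, and that satisfies $\psi_X(x)|2\eta(x)-1|\ge m^{-1/2+\epsilon}$.

For large $m$ its first coordinate has $|u|\ge m^{-1/2}$, so $uf_0(x)\ge0$. Lemma 7(i) gives

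$$\pi(x,\operatorname{sgn}u)-\pi(x,-\operatorname{sgn}u)\ge e^{-2}m^{-1/2+\epsilon}.$$

By Lemma 7(iii), with probability tending to one all such atoms have $D(x)\operatorname{sgn}u\ge m^{-1/2}$. Each is at distance at least $m^{-o(1)}$ from the other atoms, so Lemma 2(ii) shows that it is classified correctly.

The remaining atoms contribute at most $(4j_m+4)m^{-1/2+\epsilon}+Cm^{-0.9}$. Since $\epsilon$ is arbitrary, part (ii) of both theorems follows. ∎

**Proof of Theorem 3.** Use type I for (i) and type II for (ii). Again $S=S'_m$ in type I and $S=S_m$ in type II. We divide the proof into four steps.

*Step 1: The light part.* Choose positive integers $M_1<M_2<\cdots$ such that $m_j=4^jM_j$ satisfies $\delta_{m_j}\le8^{-j}$. Let $\mu$ give mass $1/4$ to each of four families:

- the points $x_i^\circ=(\frac12+\frac1{4i},0)$, with masses proportional to $i^{-3/2}$ and $\eta=2/3$;
- disjoint sets $\mathcal C_j\subset(0,2^{-j})\times(2,2+2^{-j})$, called clouds, where $\mathcal C_j$ has $M_j$ points of equal mass, total mass proportional to $4^{-j}$, and $\eta=2/3$;
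- the points $x_j^-=(-t_j,0)$, with masses proportional to $4^{-j}$ and $\eta=0$;
- the points $x_i^+=(s_i,0)$, with masses proportional to $2^{-i}$ and $\eta=1$.

Take the coordinates of all cloud points to be algebraically independent over $\mathbb Q$. The sequences $t_j$ and $s_i$ will decrease strictly to zero in $(0,1/4]$. They are chosen in Steps 2 and 3.

Once $\psi$ is fixed, take $\sigma_m\le1/m$ so small that $\psi_X\{|u|\le C\sigma_m\}\le e^{-m}$, with $C$ from Lemma 5, and put $\lambda_m=\sigma_m^2/2$. Proposition 1 and Lemma 5 then give both exponential upper bounds.

For the lower bounds, let $E_i$ consist of the clouds $\mathcal C_l$ and points $x_l^-$ with $l>i$, together with the points $x_l^\circ$ with $l>16^i$. Then $\psi_X(E_i)\le C4^{-i}$. Choose a finite set $F_j\supset\mathcal C_j$ of cloud points such that the other cloud points have total mass at most $m_j^{-2}$. Put $N_j=\lceil5\sqrt{m_j}\rceil$.

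For $m=m_j$, let $\Omega_j$ be the event that $S$ is slow, $T\le8m$, all sampled cloud points lie in $F_j$, and

$$n_\pm(x_i^\circ)\ge ci^{-3/2}\quad(i\le N_j),\qquad n(x_i^+)\ge c2^{-i},\quad\sum_{x\in E_i}n(x)\le C4^{-i}\quad(i\le j).$$

By Proposition 1, Lemma 7 and the Chernoff bound, $\mathrm{Prob}(\Omega_j)\to1$. The constants do not depend on the positions still to be chosen. Steps 2 and 3 take place on $\Omega_j$.

*Step 2: Choice of $t_j$.* Call a point of $\mathcal C_j$ *inverted* if it occurs in $S$, and only with label $-1$. We find a number $L_j$, independent of the positions still to be chosen, such that for every $(\lambda,\sigma)$

$$\text{either all inverted points are misclassified, or }L(f)\le L_j .\tag{11}$$

The polynomials of degree at most $N_j-2$ form a space of dimension at least $8m$. They interpolate arbitrary values on any set of at most $8m$ cloud points. Indeed, the determinant of distinct monomials evaluated at these points is a nonzero integer polynomial in algebraically independent numbers.

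Multiply such an interpolant by $v(v-1)$ and by the Gaussian factor in (2). For each inverted $x$, this gives a function $g$ with $g(x)=1$ that vanishes at every other sampled point. Since $F_j$ has finitely many subsets, (2) provides $\vartheta_j>0$ such that $\Lambda_{N_j}\le\vartheta_j$ implies $\lambda\|g\|_\sigma^2\le(30m)^{-2}$.

In that case $f(x)\ge0$ is impossible, because with $\lambda\|f\|_\sigma^2\le1$ it would give

$$J(f-g)-J(f)\le-\frac1{8m}+\frac3{30m}<0 .$$

By Lemma 2(ii), all inverted points are also misclassified when $\sigma$ exceeds a threshold depending only on $F_j$ and $m_j$. For all other parameters, Lemma 4 with $N=N_j$ and $J_*\le1$ bounds $L(f)$. This proves (11). Choose $t_j\le1/(4L_j)$.

*Step 3: Choice of $s_i$ and $s_*$.* We find numbers $L_i'\uparrow\infty$, independent of $j$, $(s_l)$ and $s_*$, such that

$$L_i'<L(f)\le L_j\quad\Longrightarrow\quad i\le j\ \text{ and }\ \min\{J_*,V\}\le C4^{-i}.\tag{12}$$

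Fix $i$. Consider the finite set formed by $a_+,a_-,a_0$ and by the cloud points and points $x_l^\circ$ outside $E_i$. For each sign pattern on this set, choose a continuous $\chi:X\to[-1,1]$ that realizes the pattern, equals 1 on $[0,1/4]\times\{0\}$, and equals $-1$ on $[-1/4,-t_i]\times\{0\}$.

The functions $e^{a|x|^2}\chi(x)$ with $0\le a\le1$ form a compact subset of $C(X)$. By the Weierstrass theorem, finitely many polynomials approximate all of them within $4^{-i}$. Let $N\ge1$ bound the degrees of these polynomials.

Use the pattern $\operatorname{sgn}D$, the value $a=\underline\sigma^2$, and the bound $e_x(t)\le n(x)|t-\operatorname{sgn}D(x)|$. By (2), there is $\vartheta>0$, depending only on $i$, such that $i\le j$ and $\Lambda_N\le\vartheta$ imply $J_*\le C4^{-i}$.

If $i\le j$ and $\sigma$ is so large that $e^{-\sigma}\le4^{-i}$ and $2\sigma^{-1/2}<t_i$, then $V\le C4^{-i}$.

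If $\Lambda_N>\vartheta$, $\sigma$ is not this large, and $N\le N_j$, then Lemma 4 bounds $L(f)$ by a number depending only on $i$. Take $L_i'$ above this number and above the finitely many $L_j$ with $j<i$ or $N_j<N$. This proves (12). Choose $s_i\le1/(4L'_{i+1})$.

Now suppose that $L(f)\le L_j$ and $f(x_j^-)<0$. If $L_i'<L(f)\le L'_{i+1}$, then (12) and Lemma 6(i), applied with $L=L(f)$ and $h=t_j$, give

$$c2^{-i}\le n(x_i^+)\le C4^{-i}.$$

Hence $i\le C$. So $L(f)\le L_0$ for a number $L_0$ independent of $j$ and $s_*$.

Fix $s_*\le\min\{\theta,1/(20L_0)\}$, different from every $s_i$. For large $j$, Lemma 6(ii) shows that $f<0$ on a fixed disc about $(0,2)$. This disc contains a fixed cloud, so $\Delta(f)$ is bounded below by a positive number independent of $j$.

*Step 4: Conclusion.* Let $Z\in[0,1]$ be the fraction of points $x\in\mathcal C_j$ that occur exactly once among the first $8m$ states, at a time $t\le m$ and with label $-1$. On $\Omega_j$ these points are inverted.

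By Steps 2 and 3, every $(\lambda,\sigma)$ misclassifies all inverted points, or the point $x_j^-$, or a fixed cloud. For large $j$ it follows that

$$\Delta^*(S)\ge c\,4^{-j}Z\quad\text{on }\Omega_j .$$

By Lemma 7(i), at each step the conditional probability of $(x,-1)$ is at least $c/m$. Since $\theta$ is small, the conditional probability of visiting $x$ is at most $1/(2m)$. In type I these bounds hold given any pilot bounded by 1 at the atoms, an event of probability tending to one. Therefore

$$\mathrm EZ\ge(1-o(1))\,m\cdot\frac cm\Big(1-\frac1{2m}\Big)^{8m}\ge c .$$

Since $\mathrm{Prob}(\Omega_j)\to1$, we obtain $\mathrm E\,\Delta^*(S)\ge c4^{-j}\ge8^{-j}\ge\delta_{m_j}$ for all large $j$. ∎

## References

Cabannes, V., & Vigogna, S. (2023). A case of exponential convergence rates for SVM. In *Proceedings of AISTATS*. arXiv:2205.10055.

Cannings, T. I., Fan, Y., & Samworth, R. J. (2020). Classification with imperfect training labels. *Biometrika*, *107*, 311–330.

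Das, R., Dhillon, I. S., Epasto, A., Javanmard, A., Mao, J., Mirrokni, V., Sanghavi, S., & Zhong, P. (2025). Retraining with predicted hard labels provably increases model accuracy. In *Proceedings of ICML*. arXiv:2406.11206.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *4*, 154–157.

García, J., & Petersen, P. (2025). Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628.

Glynn, P. W., & Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters*, *56*, 143–146.

Hamm, T., & Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *The Annals of Statistics*, *49*, 3153–3180.

Keerthi, S. S., & Lin, C.-J. (2003). Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation*, *15*, 1667–1689.

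Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, *78*, 287–304.

Steinwart, I., & Christmann, A. (2008). *Support vector machines*. New York: Springer.

Steinwart, I., & Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *The Annals of Statistics*, *35*, 575–607.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, *32*, 135–166.

Xu, J., Tang, Y. Y., Zou, B., Xu, Z., Li, L., & Lu, Y. (2014). Generalization performance of Gaussian kernels SVMC based on Markov sampling. *Neural Networks*, *53*, 40–51.

Xu, J., Tang, Y. Y., Zou, B., Xu, Z., Li, L., Lu, Y., & Zhang, B. (2015). The generalization ability of SVM classification based on Markov sampling. *IEEE Transactions on Cybernetics*, *45*, 1169–1179.

Zou, B., Peng, Z., & Xu, Z. (2013). The learning performance of support vector machine classification based on Markov sampling. *Science China Information Sciences*, *56*, 032110.

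Zou, B., Xu, C., Lu, Y., Tang, Y. Y., Xu, J., & You, X. (2018). k-times Markov sampling for SVMC. *IEEE Transactions on Neural Networks and Learning Systems*, *29*, 1328–1341.
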